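# Convergence and Sensitivity of Adversarial Reach-Avoid Actor-Critic via Value Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for robust reach-avoid problems converges when the disturbance is fully re-optimized at every iteration. The actor-critic algorithms derived from it instead update the controller, the disturbance and the critic together, which can cycle in ordinary discounted games. This paper asks when the inner optimization can be dropped. We assume deterministic dynamics, bounded target and constraint functions, and a disturbance policy that observes the control input. On finite problems, a sampled tabular actor-critic converges almost surely and globally for every discount factor. Its step sizes need the usual summability conditions but no relation to each other. On arbitrary state and action spaces, simultaneous greedy updates with bounded delays converge uniformly if the target function takes finitely many values. If episodes end at the target with a negative payoff, the negative part of the value, which describes the reach-avoid set, converges geometrically. In that setting, for discount factors $\gamma>1/4$, update errors of size $\varepsilon$ cause a worst-case asymptotic error of order exactly $\varepsilon^{\log_4(1/\gamma)}$. Without either modification, for every $\gamma>1/4$ there is a four-dimensional polynomial system on which exact simultaneous updates cycle and the learned reach-avoid set does not converge.

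## I. Introduction

A predictive safety filter needs a failsafe policy that returns the system to a terminal region under every disturbance. Li et al. [1] obtain this policy by splitting the robust invariant set into a target set and a reach-avoid set, and learning the latter with reinforcement learning (RL). They prove convergence of a nested policy iteration, in which each evaluation step solves the disturbance player's entire control problem. The algorithm they train has no such inner loop: a critic, a controller and a disturbance policy each take one step against the others.

For general discounted games, this change can destroy convergence. Improving both players at once can cycle even with exact evaluation [7]–[9]. Existing guarantees use separated time scales, regularization, lookahead or safeguards. We ask whether the reach-avoid operator needs any of these.

The answer rests on one property of the operator. A backup either reaches the cap set by the current state or lies strictly above the successor's value. Low values are therefore determined by lower ones, and convergence can spread upward through the range of the value function, even when the dynamics contain cycles. This process can stall only at a level that the values of the target function approach from above. In the continuous formulation of [1], such a level lies inside the target set, where a terminal controller is already available.

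**Contribution**: Throughout, the dynamics are deterministic, the target and constraint functions are bounded, and the disturbance policy observes the input. We define a critical level $c^*$ that does not depend on the dynamics, and prove the following.

1. With countably many states and finitely many actions, a sampled tabular actor-critic converges almost surely below $c^*$, with no relation among its step sizes (Theorem 1). Each actor may use projected, natural or softmax gradient steps. On finite problems $c^*=\infty$.
2. On arbitrary spaces, exact greedy updates with bounded delays converge uniformly below $c^*$ (Theorem 2). If episodes end at the target with a negative payoff, the negative part of the value converges geometrically. Sufficiently negative critic values then certify the current controller against all disturbances (Theorem 3).
3. For these terminated problems and $\gamma>1/4$, the worst-case dependence on update errors is Hölder, with sharp exponent $\log_4(1/\gamma)$ (Theorem 4). For nested policy iteration the dependence is linear.
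4. For $\gamma>1/4$, exact simultaneous updates can fail at every level above $c^*$, on a system of the form used in [1] (Theorem 5).

Function approximation enters only through uniform error bounds. We make no claim about gradient training of neural networks.

**Notation**: The truncation of $v$ at level $c$ is $[v]_c=\min\{v,c\}$, applied pointwise to functions, with $[v]_\infty=v$. We write $(v)_+=\max\{v,0\}$ and use $\|\cdot\|_\infty$ for the supremum norm. An $\varepsilon$-maximizer attains the supremum of a function within $\varepsilon$, and an $\varepsilon$-minimizer is defined likewise.

## II. Related Work

Three lines of work bear on our question.

**RL for Reachability**: Fisac et al. introduce the discounted safety equation [2], and Hsu et al. extend it to reach-avoid problems [3]. Adversarial actor-critic versions appear in [1], [4]. Wang et al. prove local convergence of a Stackelberg variant with separated learning rates [5]. Their result covers neural parameterizations, which ours do not. Rao et al. give a two-timescale tabular analysis of a related operator, with exact maximin policies [6].

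**Simultaneous Updates in Games**: Pollatschek and Avi-Itzhak propose evaluating and improving both policies together [7]. Van der Wal [8] and Condon [9] give counterexamples. Williams and Baird show that asynchronous actor-critic updates can cycle even with one player [10]. Convergence can be restored by residual tests [11], lookahead [12], or a modified evaluation step [13]. Gradient methods use asymmetric learning rates [14], or optimism and entropy regularization [15]. Our counterexamples use the same mechanism as the classical ones, namely a greedy choice made from outdated values.

**Causal Dynamic Programming**: Fixing values in increasing order is Dijkstra's idea, which Knuth extends to nonlinear backups [16]. Andrews and Vladimirsky establish this kind of causality for one-player randomly terminated processes, whose equation is close to the one studied here [17]. Bardi and Maldonado López give a Dijkstra-type algorithm for games [18]. The closest learning result we know is by Lubars et al., who prove convergence of optimistic policy iteration, including for alternating games, under an acyclicity assumption on the transition graph [19]. We make no assumption on that graph, and our algorithms never sort states by value.

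## III. Background

### A. Discounted Reach-Avoid Values

Consider the system $x'=F(x,u,d)$ with $x\in\mathcal S$, $u\in\mathcal U$ and $d\in\mathcal D$. We abbreviate $z=(x,u,d)$. The target function $l$ and the constraint function $h$ satisfy $|l|,|h|\le M$. Put
$$g=\max\{l,h\},\qquad \mathcal X=\{h\le0\},\qquad \mathcal R=\{g\le0\}.$$
Thus $\mathcal X$ is the constraint set and $\mathcal R\subseteq\mathcal X$ is the target set. For $\gamma\in(0,1)$, the backup of [1], [3] is
$$\psi_x(v)=(1-\gamma)g(x)+\gamma\max\{h(x),\min\{l(x),v\}\}.\tag{1}$$
It is nondecreasing and $\gamma$-Lipschitz in $v$, takes values in $[h(x),g(x)]$, and is constant when $l(x)\le h(x)$. By contraction, the equations
$$Q^*(z)=\psi_x(V^*(x')),\quad W^*(x,u)=\sup_dQ^*(x,u,d),\quad V^*(x)=\inf_uW^*(x,u)\tag{2}$$
have a unique bounded solution, with values in $[-M,M]$.

### B. Nested Policy Iteration

The policy iteration of [1] evaluates each controller against its own worst-case disturbance and then improves it greedily. Its values decrease to $V^*$. If the improvement is only $\varepsilon$-greedy, the standard bound for monotone contractions gives an asymptotic error of at most $\varepsilon/(1-\gamma)^2$ [20, Sec. 2.4]. We use these facts only for comparison.

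## IV. Problem Formulation and Algorithm Design

### A. Problem Formulation and Motivation

We study algorithms in which the controller learns against the current disturbance policy, which need not be a best response.

We let that policy depend on $(x,u)$, in keeping with the order of optimization in (2). The network in [1] depends on $x$ alone, and the extra argument is needed. Suppose $u,d\in\{0,1\}$ lead to success when equal and to failure otherwise. If the disturbance cannot observe $u$, uniform policies are stationary under gradient updates. They report the average outcome, although the worst case is failure.

**Definition 1** (critical level). Let $G=\{l(x):h(x)<l(x)\}$. With $\inf\emptyset=\infty$, define for $c\in\mathbb R$
$$c^+=\inf\big(G\cap(c,\infty)\big),\qquad \sigma(c)=(1-\gamma)c^++\gamma c.$$
The critical level is $c^*=\inf\{c\in\mathbb R:c^+=c\}$.

**Definition 2** (terminated problem). A problem is terminated if $l(x)=h(x)<0$ for every $x\in\mathcal R$.

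If $l$ takes finitely many values, then $c^*=\infty$. In a terminated problem $G\subset(0,\infty)$, so $c^*\ge0$ and
$$\sigma(c)\ge\gamma c\qquad\text{for }c<0.\tag{3}$$
Any problem can be terminated by resetting $l$ and $h$ to a negative constant on $\mathcal R$. This keeps $\mathcal R$ and $\mathcal X$, and amounts to ending an episode upon arrival. The next proposition shows that both modifications still describe the intended task.

**Proposition 1** (rounding and termination). Let $\delta>0$.

1. Replacing $l$ by $\delta\lceil l/\delta\rceil$ keeps $\mathcal R$ and makes $c^*=\infty$. The new value satisfies $V^*\le\hat V^*\le V^*+\delta$.
2. In a terminated problem, suppose the controller can force arrival in $\mathcal R$ from $x$ within $n$ steps, with $h\le-\delta$ up to and including arrival. Then $V^*(x)\le(1-\gamma^n)M-\gamma^n\delta$, which is negative for $\gamma$ close to $1$.

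*Proof.* The rounded function takes finitely many values and has the same zero-sublevel set. Its backup satisfies $\hat\psi_x(v)\ge\psi_x(v)$ and $\hat\psi_x(v+\delta)\le\psi_x(v)+\delta$. Iterating the rounded Bellman operator from $V^*$ and from $V^*+\delta$ proves the first claim.

For the second, denote the bound by $b_n$ and note that $b_n\ge-\delta$. On $\mathcal R$ we have $V^*=h$, so the bound holds there. Elsewhere, induction on $n$ gives $V^*(x)\le(1-\gamma)M+\gamma\max\{-\delta,b_{n-1}\}=b_n$. ∎

### B. Algorithm Design

The first algorithm is a tabular counterpart of the actor-critic in [1], with randomized policies and a target critic $\bar Q_k$.

> **Algorithm 1: Sampled actor-critic**
>
> Start from $Q_0,\bar Q_0$ with values in $[-M,M]$ and policies $\pi_0,\mu_0$. At step $k$, perform the following updates together.
>
> 1. For each $z$ with $\alpha_k(z)>0$, draw $u'\sim\pi_k(\cdot|x')$ and $d'\sim\mu_k(\cdot|x',u')$, and set
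> $$Q_{k+1}(z)=(1-\alpha_k(z))Q_k(z)+\alpha_k(z)\,\psi_x\big(\bar Q_k(x',u',d')\big).$$
> Other entries are unchanged.
> 2. Set $\bar Q_{k+1}=(1-\tau_k)\bar Q_k+\tau_kQ_k$.
> 3. Update each $\mu_k(\cdot|x,u)$ using the payoff vector $Q_k(x,u,\cdot)$.
> 4. Update each $\pi_k(\cdot|x)$ using the payoff vector $-W_k(x,\cdot)$, where $W_k(x,u)=\sum_d\mu_k(d|x,u)Q_k(x,u,d)$.

The admissible rules for steps 3 and 4 are given in Section V-B.

The second algorithm uses deterministic policies on arbitrary spaces. For it we write
$$W_k(x,u)=Q_k(x,u,\mu_k(x,u)),\qquad V_k(x)=W_k(x,\pi_k(x)).$$

> **Algorithm 2: Greedy updates with delay $B\ge1$ and error $\varepsilon\ge0$**
>
> A run is any sequence $(Q_k,\pi_k,\mu_k)_{k\ge0}$ with $|Q_k|\le M$ such that, for every $k\ge B$ and every argument:
>
> 1. $|Q_k(z)-\psi_x(V_j(x'))|\le\varepsilon$;
> 2. $\mu_k(x,u)$ is an $\varepsilon$-maximizer of $Q_j(x,u,\cdot)$;
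> 3. $\pi_k(x)$ is an $\varepsilon$-minimizer of $W_j(x,\cdot)$.
>
> The index $j\in\{k-B,\dots,k\}$ may differ for each line and each argument.

One special case is *simultaneous policy iteration*. In it, $Q_k$ is the exact action value of the pair $(\pi_k,\mu_k)$, so $Q_k(z)=\psi_x(V_k(x'))$ for all $k\ge0$. Lines 2 and 3 use $j=k-1$. We call it *exact* when $\varepsilon=0$.

## V. Convergence without an Inner Loop

### A. Truncation of Value Functions

The following lemma says that knowing the successor's value up to level $c$ determines the backup up to level $\sigma(c)$.

**Lemma 1** (truncation). For all real $c'\le\sigma(c)$, all $x$ and all $v$,
$$[\psi_x(v)]_{c'}=[\psi_x([v]_c)]_{c'}.$$

*Proof.* If $v\le c$, or $l(x)\le h(x)$, or $l(x)\le c$, then $\psi_x(v)=\psi_x([v]_c)$ by (1). Otherwise $v>c$ and $g(x)=l(x)\in G\cap(c,\infty)$. Hence
$$\psi_x(v)\ge\psi_x(c)\ge(1-\gamma)c^++\gamma c\ge c',$$
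and both sides equal $c'$. ∎

**Lemma 2** (induction on levels). Let $Y_k$ and $Y$ be functions with values in $[-M,M]$. Fix either pointwise or uniform convergence, and call $c$ *settled* if $[Y_k]_c\to[Y]_c$. Suppose that whenever a real $c$ is settled, so is every real $c'\le\sigma(c)$. Then $c^*$ is settled.

*Proof.* The set of settled real levels contains $-M$ and is downward closed. It is also closed, since $|[v]_c-[v]_{c'}|\le|c-c'|$. If it is all of $\mathbb R$, then $Y_k\to Y$. Otherwise it has a largest element $c$, and the hypothesis forces $\sigma(c)=c$. Then $c^+=c$, so $c^*\le c$. ∎

### B. Sampled Actor-Critic

We need only one property of the actors.

**Definition 3** (responsive actor). A sequence of distributions $p_k$ on a finite set $A$ is responsive to payoff vectors $r_k$ if $p_k(E)\to0$ for every nonempty proper subset $E\subset A$ such that
$$\liminf_k\Big(\min_{a\notin E}r_k(a)-\max_{b\in E}r_k(b)\Big)>0.$$

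The payoffs may oscillate arbitrarily within $E$ and within its complement.

**Lemma 3** (standard actors are responsive). Let $|r_k|\le M$, $\eta_k\ge0$ and $\sum_k\eta_k=\infty$. Each of the following rules is responsive.

1. Greedy mixing: $p_{k+1}=(1-\eta_k)p_k+\eta_k\hat p_k$, where $\eta_k\le1$ and $\hat p_k$ is supported on $\arg\max r_k$.
2. Natural gradient: $p_{k+1}(a)\propto p_k(a)e^{\eta_kr_k(a)}$, with $p_0>0$.
3. Projected gradient: $p_{k+1}$ is the Euclidean projection of $p_k+\eta_kr_k$ onto the simplex.
4. Softmax gradient with bounded $\eta_k$: $p_k(a)\propto e^{\phi_k(a)}$, where
$$\phi_{k+1}(a)=\phi_k(a)+\eta_kp_k(a)\big(r_k(a)-\langle p_k,r_k\rangle\big).$$

*Proof.* After discarding finitely many steps, assume that the gap in Definition 3 is always at least $\Delta>0$.

Rule 1 multiplies $p_k(E)$ by $1-\eta_k$. Rule 2 multiplies $p_k(E)/p_k(A\setminus E)$ by at most $e^{-\eta_k\Delta}$.

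For rule 3, write $p_{k+1}=(p_k+\eta_kr_k-\nu)_+$ with a scalar $\nu$. If $\nu\le\eta_k(\max_Er_k+\Delta/2)$, every action outside $E$ gains at least $\eta_k\Delta/2$. Otherwise every action in $E$ loses at least that much or drops to zero. In both cases $p_{k+1}(E)\le(p_k(E)-\eta_k\Delta/2)_+$.

For rule 4, every $H\subseteq A$ satisfies
$$\sum_{a\in H}\big(\phi_{k+1}(a)-\phi_k(a)\big)=\eta_k\sum_{a\in H,\ b\notin H}p_k(a)p_k(b)\big(r_k(a)-r_k(b)\big).\tag{4}$$
So the sum of the logits outside $E$ increases by at least $\eta_k\Delta\,p_k(E)p_k(A\setminus E)$. In particular, their maximum stays above a constant $m_0$.

Each logit moves by at most $L=2M\sup_k\eta_k$ per step. Choose $m$ with $2M|A|e^{m+L-m_0}\le\Delta$, and let $H=\{b\in E:\phi_{k+1}(b)>m\}$. On $E\setminus H$ we have $\phi_k\le m+L$, so
$$2Mp_k(E\setminus H)\le\Delta\,p_k(A\setminus E).$$
Thus (4) is nonpositive for this $H$, and $\sum_{b\in E}(\phi_k(b)-m)_+$ is nonincreasing in $k$. The logits in $E$ are therefore bounded above, and $p_k(A\setminus E)$ is bounded away from zero.

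If $\sum_k\eta_kp_k(E)=\infty$, the sum of the logits outside $E$ tends to infinity, so $p_k(E)\to0$. Otherwise the increments
$$|p_{k+1}(E)-p_k(E)|\le(e^{4M\eta_k}-1)p_k(E)$$
are summable. Then $p_k(E)$ converges, and its limit is zero because $\sum_k\eta_k=\infty$. ∎

**Theorem 1** (convergence for unrelated step sizes). Let $\mathcal S$ be countable and $\mathcal U,\mathcal D$ finite. In Algorithm 1, let $\alpha_k(z),\tau_k\in[0,1]$ be chosen before the draws of step $k$. Assume that, almost surely, the actors at every $x$ and every $(x,u)$ are responsive, and for every $z$
$$\sum_k\alpha_k(z)=\infty,\qquad\sum_k\alpha_k(z)^2<\infty,\qquad\sum_k\tau_k=\infty.$$
Then, almost surely, $[Q_k]_{c^*}\to[Q^*]_{c^*}$ pointwise, and $\pi_k(\cdot|x)$ concentrates on $\arg\min_uW^*(x,u)$ whenever $V^*(x)<c^*$. In particular, $Q_k\to Q^*$ almost surely when $\mathcal S$ is finite.

*Proof.* We first record a fact about averaging. Suppose
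$$X_{k+1}=(1-\alpha_k)X_k+\alpha_k(y_k+\zeta_k),$$
where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$, and $\sum\alpha_k\zeta_k$ converges. Then
$$\liminf y_k\le\liminf X_k\le\limsup X_k\le\limsup y_k.\tag{5}$$
Indeed, put $e_k=\sum_{j\ge k}\alpha_j\zeta_j$, which tends to zero. The sequence $X_k+e_k$ obeys the same recursion with input $y_k+e_k$ and no noise.

Write each critic target as its conditional mean $y_k(z)$ plus a bounded martingale difference $\zeta_k(z)$. The series $\sum_k\alpha_k(z)\zeta_k(z)$ converges almost surely for each of the countably many $z$. Fix a sample path on which this and the hypotheses hold.

Say that a bounded sequence $y_k$ *matches* $y$ at level $c$ if $[y_k]_c\to[y]_c$. This means $y_k\to y$ when $y<c$, and $\liminf y_k\ge c$ when $y\ge c$. By (5), averaging preserves matching. So does forming mixtures of finitely many sequences that match $y$, even with vanishing weight on other bounded sequences.

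Suppose that $Q_k$ matches $Q^*$ at level $c$ in every entry. Then so does $\bar Q_k$. Fix a real $c'\le\sigma(c)$.

*Disturbance.* Fix $(x,u)$ and let $E=\{d:[Q^*(x,u,d)]_c<[W^*(x,u)]_c\}$. For $d\in E$, the entry $Q_k(x,u,d)$ converges to a number below $[W^*(x,u)]_c$. For $d\notin E$, it matches $W^*(x,u)$ at level $c$. Responsiveness gives $\mu_k(E|x,u)\to0$. Hence $W_k(x,u)$ matches $W^*(x,u)$ at level $c$.

*Controller.* Fix $x$ and let $E=\{u:[W^*(x,u)]_c>[V^*(x)]_c\}$. If $E$ is nonempty, then $V^*(x)<c$. In that case $W_k(x,u)\to V^*(x)$ for $u\notin E$, while $\liminf W_k(x,u)>V^*(x)$ for $u\in E$. Hence $\pi_k(E|x)\to0$.

*Critic.* By the last two steps, with conditional probability tending to one, the pair drawn at $x'$ satisfies $[Q^*(x',u',d')]_c=[V^*(x')]_c$. For each such pair, $[\bar Q_k(x',u',d')]_c\to[V^*(x')]_c$. By Lemma 1, $\psi_x(\bar Q_k(x',u',d'))$ then matches $Q^*(z)$ at level $c'$. The same holds for the mixture $y_k(z)$, and therefore for $Q_k(z)$.

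Lemma 2 now gives convergence at level $c^*$. The controller step, at a real level $c\in(V^*(x),c^*]$, gives the claim about $\pi_k$. ∎

For example, the disturbance may learn far more slowly than the controller, and the two may use different rules.

### C. Greedy Updates on Arbitrary Spaces

For Algorithm 2, the induction step can be made quantitative.

**Lemma 4** (propagation of errors). In a run of Algorithm 2, suppose that $-a\le[V_j]_c-[V^*]_c\le b$ on $\mathcal S$ for all $j\ge k$, where $a,b\ge0$. Let $c'\le\sigma(c)$ be real. There are $a',b'\ge0$ with
$$a'+b'=4\gamma(a+b)+11\varepsilon$$
such that, for all $j\ge k+3B$ and all $x$,
$$-a'\le[V_j(x)]_{c'}-[V^*(x)]_{c'}\le b',\qquad [W^*(x,\pi_j(x))]_{c'}\le[V^*(x)]_{c'}+a'+b'.$$

*Proof.* In this proof, $[\cdot]$ denotes truncation at $c'$. Truncation commutes with suprema and infima, and preserves $\varepsilon$-maximizers and $\varepsilon$-minimizers.

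For $j\ge k+B$, line 1 and Lemma 1 give
$$-a_1\le[Q_j]-[Q^*]\le b_1,\qquad a_1=\gamma a+\varepsilon,\quad b_1=\gamma b+\varepsilon.$$

For $j\ge k+2B$, the action $d=\mu_j(x,u)$ is an $\varepsilon$-maximizer of some $Q_i(x,u,\cdot)$ with $i\ge k+B$. Hence $[Q^*(x,u,d)]\ge[W^*(x,u)]-a_1-b_1-\varepsilon$. Evaluating this action with $Q_j$ gives
$$-a_2\le[W_j]-[W^*]\le b_1,\qquad a_2=2a_1+b_1+\varepsilon.$$

For $j\ge k+3B$, the same reasoning gives $[W^*(x,\pi_j(x))]\le[V^*(x)]+a_2+b_1+\varepsilon$. Evaluating $\pi_j(x)$ with $W_j$ proves the claim with $a'=a_2$ and $b'=a_2+2b_1+\varepsilon$. Their sum is $4(a_1+b_1)+3\varepsilon=4\gamma(a+b)+11\varepsilon$. ∎

**Theorem 2** (uniform convergence below the critical level). On arbitrary spaces, every run of Algorithm 2 with $\varepsilon=0$ satisfies
$$\|[V_k]_{c^*}-[V^*]_{c^*}\|_\infty\to0.$$
In particular, $V_k\to V^*$ uniformly if $l$ takes finitely many values.

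*Proof.* If $c$ is settled in the uniform sense, then $a$ and $b$ in Lemma 4 can be made arbitrarily small by taking $k$ large. So every real $c'\le\sigma(c)$ is settled, and Lemma 2 applies. ∎

**Theorem 3** (geometric rate and safety guarantee). Consider any run of Algorithm 2 on a terminated problem. For $n\ge1$, put $w_n=11\varepsilon\sum_{i=0}^{n-1}(4\gamma)^i$. The following hold for every $k\ge3Bn$.

1. $\|[V_k]_0-[V^*]_0\|_\infty\le\gamma^nM+w_n$.
2. If $V_k(x)<-\gamma^nM-2w_n/(1-\gamma)$, then $\pi_k$ steers $x$ into $\mathcal R$ in fewer than $n$ steps without leaving $\mathcal X$, for every disturbance sequence.
3. If $\varepsilon=0$, then $V_k(x)=V^*(x)$ wherever either is below $-\gamma^nM$.

*Proof.* Let $c_m=-\gamma^mM$. At level $c_0$ all truncated values coincide, and $c_{m+1}\le\sigma(c_m)$ by (3). Applying Lemma 4 $n$ times gives
$$\|[V_k]_{c_n}-[V^*]_{c_n}\|_\infty\le w_n,\qquad[W^*(x,\pi_k(x))]_{c_n}\le[V^*(x)]_{c_n}+w_n.\tag{6}$$
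Claim 3 follows at once. Claim 1 follows because $0\le[v]_0-[v]_{c_n}\le\gamma^nM$.

For claim 2, let $s=w_n/(1-\gamma)$. The hypothesis and (6) give $V^*(x)<c_n-s$. Now consider any $x\notin\mathcal R$ with $V^*(x)<c_m-s$, where $1\le m\le n$. By (6),
$$[W^*(x,\pi_k(x))]_{c_n}<c_m-\gamma s\le c_n.$$
So every successor $x'$ under $\pi_k$ satisfies $\psi_x(V^*(x'))<\gamma(c_{m-1}-s)$. Since $g(x)>0$, (1) yields
$$\max\{h(x),\min\{l(x),V^*(x')\}\}<c_{m-1}-s<0.$$
Thus $h(x)<0$ and $l(x)=g(x)>0$, which forces $V^*(x')<c_{m-1}-s$. Each step outside $\mathcal R$ is therefore safe and lowers $m$ by one. No state has $V^*<c_0-s$, so $\mathcal R$ is reached within $n-1$ steps. ∎

The guarantee in claim 2 holds although $\mu_k$ is never required to be a best response to $\pi_k$.

### D. Finite Termination

**Proposition 2** (finite termination). Let $\mathcal S$ be finite, and let $N\le|\mathcal S|^2$ be the number of distinct values of $Q^*$. For every $\gamma$, every initialization and every way of breaking ties, exact simultaneous policy iteration has $Q_k=Q^*$, $W_k=W^*$ and $V_k=V^*$ for all $k\ge2N$.

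*Proof.* Action values depend only on $(x,x')$, so each $Q_k$ and $Q^*$ takes finitely many values. From (1),
$$\psi_x(v)<g(x)\ \Longrightarrow\ v<\psi_x(v).\tag{7}$$
Indeed, the premise forces $v<l(x)=g(x)$, and then $\psi_x(v)\ge(1-\gamma)l(x)+\gamma v>v$.

Let $t_1<\dots<t_N$ be the values of $Q^*$, and let $t_0=-\infty$. Say that two functions *agree through* $t$ if they are equal wherever either is at most $t$. We show by induction on $r$ that $Q_k,W_k,V_k$ agree with $Q^*,W^*,V^*$ through $t_r$ for all $k\ge2r$. This is vacuous for $r=0$. Assume it for some $r<N$, and fix $k\ge2r$.

First, $Q_k$ has no value in $(t_r,t_{r+1})$. Otherwise let $Q_k(z)$ be the smallest such value. Agreement gives $g(x)\ge Q^*(z)\ge t_{r+1}$. By (7), $V_k(x')$ is a smaller value of $Q_k$, so it is at most $t_r$ and equals $V^*(x')$. Then $Q_k(z)=Q^*(z)$, a contradiction.

Next, suppose $\min\{Q_k(z),Q^*(z)\}=t_{r+1}$. If $g(x)=t_{r+1}$, both equal $g(x)$. Otherwise (7) shows that $V_k(x')$ or $V^*(x')$ is below $t_{r+1}$, and hence at most $t_r$. These two values then coincide, so again $Q_k(z)=Q^*(z)$.

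Thus $Q_k$ agrees with $Q^*$ through $t_{r+1}$ for all $k\ge2r$. Agreement through $t$ means equality after applying the nondecreasing map that fixes $(-\infty,t]$ and sends larger numbers to $\infty$. This map preserves maximizers and minimizers. Hence $W_k$ agrees with $W^*$ through $t_{r+1}$ for $k\ge2r+1$, and $V_k$ agrees with $V^*$ through $t_{r+1}$ for $k\ge2r+2$. ∎

## VI. Sensitivity to Update Errors

In Lemma 4, each player doubles the width of the error interval. This section shows that the resulting factor of four is attained, even with exact evaluation and a delay of one step.

### A. An Amplifying Stage Game

Fix $\beta\in(0,1]$ and put $\kappa=1+\beta$. Let $p$ be the function on the integers with period three and values $p(0)=0$, $p(1)=1/\kappa$, $p(2)=1$. For a controller action $a\in\{0,1\}$ and a disturbance action $b\in\{0,1\}$, define
$$o(a,b)=\beta b+\beta\kappa a,\qquad q_t(a,b)=p(t+b-a)+o(a,b).$$
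With congruences taken modulo three, let $a_t=1$ exactly when $t\equiv2$, and let $b_t(a)=0$ exactly when $t\equiv a$.

**Lemma 5** (amplification). For every $t$, the action $b_{t+1}(a)$ maximizes $q_t(a,\cdot)$, and $a_{t+1}$ minimizes $a\mapsto q_t(a,b_t(a))$. These optimizers are unique if $\beta<1$. Moreover, $0\le q_t\le\kappa^2$ and
$$q_t(a_t,b_t(a_t))=\kappa^2p(t).$$

*Proof.* Each claim can be read from the following table of $q_t(a,b)$, using $\kappa^2=1+\beta+\beta\kappa$. Boxed entries have $b=b_t(a)$.

| $(a,b)$ | $t\equiv0$ | $t\equiv1$ | $t\equiv2$ |
|---|---|---|---|
| $(0,0)$ | $\boxed{0}$ | $1/\kappa$ | $1$ |
| $(0,1)$ | $1/\kappa+\beta$ | $\boxed{\kappa}$ | $\boxed{\beta}$ |
| $(1,0)$ | $1+\beta\kappa$ | $\boxed{\beta\kappa}$ | $1/\kappa+\beta\kappa$ |
| $(1,1)$ | $\boxed{\beta+\beta\kappa}$ | $1/\kappa+\beta+\beta\kappa$ | $\boxed{\kappa^2}$ |

∎

Two players who react to the previous iteration thus reproduce the oscillation $p$, multiplied by $\kappa^2$.

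### B. The Sharp Exponent

**Theorem 4** (sharp Hölder sensitivity). Let $1/4<\gamma<1$, $\theta=\log_4(1/\gamma)$ and $0<\varepsilon\le\gamma(1-\gamma)M/6$. For any fixed $B\ge1$, let $\mathcal E(\varepsilon)$ be the supremum of
$$\limsup_k\|[V_k]_0-[V^*]_0\|_\infty$$
over all terminated problems with $|l|,|h|\le M$ and all runs of Algorithm 2. Then
$$\frac{\gamma(1-\gamma)}{48}\,M\Big(\frac\varepsilon M\Big)^\theta\le\mathcal E(\varepsilon)\le\frac{4\gamma+10}{\gamma(4\gamma-1)}\,M\Big(\frac\varepsilon M\Big)^\theta.$$
The lower bound already holds for simultaneous policy iteration with $\varepsilon$-greedy actors, two actions per player, and $O(\log(M/\varepsilon))$ states.

*Proof.* For the upper bound, take $n=\lfloor\log_4(M/\varepsilon)\rfloor$ in Theorem 3. Then $w_n\le11\gamma^nM/(4\gamma-1)$ and $\gamma^n\le\gamma^{-1}(\varepsilon/M)^\theta$.

For the lower bound, we stack copies of the stage game with $\beta=1$. Let $n\ge0$ be the largest integer with
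$$4^n\varepsilon\le\gamma(1-\gamma)M/6,\tag{8}$$
and put $\omega_m=(4\gamma)^m\varepsilon$. Take $\mathcal U=\mathcal D=\{0,1\}$.

There are three target states $j\in\{0,1,2\}$, with $l=h=-M+\varepsilon j/(2\gamma)<0$. The other states are triples $(m,i,r)$ with $0\le m\le n$, $i\in\mathbb Z_3$ and $r\in\{0,1,2,3\}$. They have
$$h=-M,\qquad l=\frac{(r+1)\omega_m}{1-\gamma}\in(0,M].$$
For $m\ge1$, the successor of $(m,i,r)$ is $(m-1,\ i+d-u,\ d+2u)$. For $m=0$, it is the target state $u+d$.

At iteration $k$, in layers $m\ge1$, let the policies be $u=a_{k+i}$ and $d=b_{k+i}(u)$. In layer $0$, choose actions whose sum is the residue of $k+i$ in $\{0,1,2\}$. We claim that exact evaluation gives
$$V_k(m,i,r)=-v_m+\omega_m\big(r+p(k+i)\big),\qquad v_m=\gamma^m\Big(\gamma M-\varepsilon\sum_{j=0}^m4^j\Big).\tag{9}$$
By (8), these numbers lie between $-M$ and $\gamma^m(-\gamma M+\tfrac{16}{3}4^m\varepsilon)<0$. Hence, at every non-target state, (1) reduces to $(1-\gamma)l(x)+\gamma v$ on the successor values. Formula (9) follows directly for $m=0$. For $m\ge1$, induction and $v_m=\gamma v_{m-1}-\omega_m$ give
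$$Q_k\big((m,i,r),u,d\big)=-v_m+\omega_m\Big(r+\tfrac14q_{k+i}(u,d)\Big).$$
Lemma 5 now proves (9). It also shows that the policies at iteration $k+1$ are exactly greedy in these layers. At each state of layer $0$, the four action values differ by at most $\varepsilon$, so every choice is $\varepsilon$-greedy. The sequence is therefore a valid run.

In layer $n$, the values are negative and oscillate forever over a range of length $\omega_n$. The asymptotic error is thus at least $\omega_n/2$. By the choice of $n$, we have $4^n\varepsilon>\gamma(1-\gamma)M/24$ and $\gamma^n=4^{-n\theta}\ge(\varepsilon/M)^\theta$. Multiplying these gives the bound. ∎

For $\gamma=0.99$ the exponent is about $0.007$, whereas nested policy iteration has exponent one. On terminated problems, the inner loop is not needed for convergence, but it greatly improves the worst-case tolerance to errors.

## VII. Analytical Example

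Without rounding or termination, a continuous state space has room for infinitely many amplifying stages near an equilibrium. An oscillation can then sustain itself with no update errors.

**Theorem 5** (cycling above the critical level). For every $\gamma\in(1/4,1)$ there is a problem with the following properties.

1. The dynamics are polynomial and affine in $d$, on a compact invariant polytope $\mathcal S\subset\mathbb R^4$. The action sets are boxes, and $l,h$ are convex and piecewise affine.
2. Exact simultaneous policy iteration has a run of period three, along which $[V_k]_c$ fails to converge for every $c>c^*$.
3. Along this run, $V_k$ changes sign infinitely often at some state.

*Proof.* Choose $\beta\in(0,1)$ with $\gamma\kappa^2>1$, and set
$$\lambda=\frac1{\gamma\kappa^2}<1,\qquad\rho=\frac{\lambda\kappa^2}{1-\lambda},\qquad K=\frac{(1-\gamma)\rho}{1-\gamma\lambda}<\rho,\qquad\bar y=\frac{\lambda\kappa^2}{(1-\gamma)K}.$$
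The state is $x=(\xi,y)$, where $\xi\in\mathbb R^3$ is indexed by $\mathbb Z_3$ with unit vectors $e_i$. Let
$$\mathcal S=\{(\xi,y):\ \xi\ge0,\ \|\xi\|_1\le1/K,\ 0\le y\le\bar y\}.$$
The actions are $u=(u_i)\in[0,1]^3$ and $d=(d_{i,a})\in[0,1]^6$, with $a\in\{0,1\}$. Write $s^{(1)}=s$ and $s^{(0)}=1-s$. Then $P_i(a,b)=u_i^{(a)}d_{i,a}^{(b)}$ are nonnegative weights on $\{0,1\}^2$ that sum to one. Define
$$\xi'=\lambda\sum_{i,a,b}\xi_iP_i(a,b)\,e_{i+b-a},\qquad y'=\frac{\lambda}{1-\gamma}\sum_{i,a,b}\xi_iP_i(a,b)\,o(a,b).$$
These dynamics leave $\mathcal S$ invariant, since $0\le o\le\kappa^2$. Take
$$l=\rho\|\xi\|_1+|y|-1,\qquad h=l-\rho/K-\bar y.$$
On $\mathcal S$ we have $h\le-1$ and $h<l$. The set $G$ is an interval with left endpoint $-1$, so $c^*=-1$.

Let $\pi_k$ and $\mu_k$ be the constant policies $u_i=a_{k+i}$ and $d_{i,a}=b_{k+i}(a)$. We claim that their value is
$$V_k(x)=-1+(1-\gamma)y+\sum_i\xi_i\big(K+p(k+i)\big).\tag{10}$$
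For this function and any actions,
$$V_k(x')=-1+\lambda\sum_i\xi_i\Big(K+\sum_{a,b}P_i(a,b)q_{k+i}(a,b)\Big).$$
Since $\lambda(K+\kappa^2)\le\rho$, this lies in $[-1,l(x)]\subseteq[h(x),l(x)]$, where the backup is affine. Using $(1-\gamma)\rho+\gamma\lambda K=K$, we obtain
$$\psi_x(V_k(x'))=-1+(1-\gamma)y+\sum_i\xi_i\Big(K+\kappa^{-2}\sum_{a,b}P_i(a,b)q_{k+i}(a,b)\Big).\tag{11}$$
By Lemma 5, (11) equals (10) at the actions of $(\pi_k,\mu_k)$. The evaluation equation has a unique bounded solution, so the claim holds and (11) is $Q_k$.

Lemma 5 also shows that $\mu_{k+1}$ maximizes $Q_k(x,u,\cdot)$ for every $(x,u)$, and that $\pi_{k+1}$ minimizes $W_k(x,\cdot)$. Since $\beta<1$, ties occur only in coordinates that do not affect the transition. The cycle of values therefore does not depend on tie-breaking.

At $x=(te_0,0)$ we have $V_k(x)=-1+t(K+p(k))$. For any $c>-1$, this oscillates below $c$ when $t>0$ is small. At $t=1/(K+\tfrac12)$, it equals $-1/(2K+1)$ for $k\equiv0$ and $1/(2K+1)$ for $k\equiv2$. ∎

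The oscillation can also make an unsafe state look safe. Let $x^\circ$ be the last state in the proof, and put $s=1/(2K+1)$. Adjoin an absorbing failure state with $l=h=\gamma s/2$. Adjoin also a state $x^\dagger$ with $l=\gamma s$ and $h=-1$, at which the disturbance chooses between $x^\circ$ and failure.

When $k\equiv2$, moving to $x^\circ$ has the strictly larger action value, so the disturbance selects it. At the next iteration,
$$V_{k+1}(x^\dagger)=(1-\gamma)\gamma s-\gamma s<0.$$
Thus $x^\dagger$ is declared safe at every third iteration, although the disturbance can force a violation from it in one step.

By Theorem 2, rounding $l$ to any positive mesh restores convergence for this system. By Theorem 3, terminating at the target restores convergence of the negative part of the value.

## VIII. Conclusion

We studied adversarial reach-avoid learning without an inner optimization, for deterministic dynamics and a disturbance policy that observes the input. Both the tabular actor-critic and exact greedy updates with bounded delays converge below a critical level that does not depend on the dynamics. This covers all values for finite problems and rounded target functions, and the negative values for terminated problems. For $\gamma>1/4$, the unmodified continuous formulation can cycle, and greedy updates on terminated problems have worst-case sensitivity exponent exactly $\log_4(1/\gamma)$. Stochastic transitions, rates for gradient actors, and neural parameterizations are not covered by these results.
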